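# A short proof of exactness for a smooth penalty function for the finite minimax problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo, Grippo and Lucidi associated a continuously differentiable penalty function with the problem of minimizing the maximum of finitely many twice continuously differentiable functions. They assumed that a level set is compact, that its level exceeds the minimum value, and that the active gradients are affinely independent on it. They proved that, for all small values of the penalty parameter, the global minimizers and the minimum values of the two problems correspond. We give a short proof of this theorem, for the same function and under the same assumptions, together with their results on stationary points and local minimizers. The penalty function is written as a maximum over nonnegative multipliers, and a single inequality shows that the maximizer is a Kuhn–Tucker multiplier at every stationary point of the relevant level set. We also show that, for small parameter values, stationary points and local minimizers correspond in both directions on the whole open domain of the penalty function.

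*Key words:* Minimax problems, exact penalty functions, augmented Lagrangians, nonlinear programming.

## 1. Introduction

The finite minimax problem

$$\min_{x\in\mathbb R^n}\phi(x),\qquad \phi(x):=\max_{1\le i\le m}f_i(x),\tag{1}$$

is nonsmooth even when the $f_i$ are smooth. It can be restated as the smooth program

$$\text{minimize } z\quad\text{subject to}\quad f_i(x)-z\le0,\quad i=1,\dots,m.\tag{2}$$

Continuously differentiable exact penalty functions go back to Fletcher [8]. Constructions for inequality constraints were developed by Glad and Polak [9], Di Pillo and Grippo [3] and Lucidi [11], among others; see also [1]. In [4], Di Pillo, Grippo and Lucidi adapted this approach to (2), whose feasible set is unbounded, and they later treated generalized minimax problems [5]. The main theorem of [4] states that, under Assumptions 1 and 2 below and for all small $\varepsilon>0$, the global minimizers of their function $P(x,z;\varepsilon)$ are the pairs $(x^*,\phi(x^*))$ with $x^*$ a global solution of (1).

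The proof in [4] first establishes compactness of a level set of $P$ by analyzing sequences that approach the boundary of the domain. It then derives a matrix identity for a linear transform of $\nabla P$, and from it an estimate valid near each feasible point. A further argument by contradiction, with $\varepsilon\to0$, reduces the general case to that estimate.

For equality constraints a direct argument is known: at a stationary point the constraint violation is bounded by a small multiple of itself. See [2, Proposition 4.22] and [10, Proposition 2.2]. Estrin, Friedlander, Orban and Saunders [7, Theorem 6] argue in this way for a different penalty function, in which inequalities remain as explicit bounds. Dolgopolik's localization principle [6] reduces global exactness to growth conditions and to local exactness at each solution, which must then be verified separately.

Here we obtain a direct argument for the function of [4]. We use the classical representation of the augmented Lagrangian as a maximum over nonnegative multipliers, due to Rockafellar [12] (see also [2]), in two ways. Inserting two trial multipliers gives a lower bound on $P$, from which compactness is immediate. Inserting the maximizer $\nu$ into the least-squares residual $\Psi$ that defines the multiplier function gives, at a stationary point,

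$$\Psi(\nu)\le \text{const}\cdot\varepsilon^2\,\Psi(\nu).$$

Thus $\Psi(\nu)=0$, and this equation expresses all the Kuhn–Tucker conditions at once. The matrix identity, the local estimate and both sequential arguments are no longer needed. We have not found this treatment in the literature. The function $P$, the proof that the multiplier function is well defined, and the final passage from stationary points to minimizers are those of [4]; they are given in full.

Section 2 defines $P$ and bounds it. Section 3 deals with stationary points, and Section 4 completes the proof of the main theorem. Section 5, which that proof does not use, contains some extensions. The results of [4] on the Hessian of $P$ and on algorithms are not considered.

## 2. Assumptions and construction of the penalty function

The functions $f_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Let $I_A(x):=\{i:f_i(x)=\phi(x)\}$. We make the two assumptions of [4].

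**Assumption 1.** There are points $x_a,x_b$ such that $\phi(x_b)<\alpha:=\phi(x_a)$ and the set $\mathscr C:=\{x:\phi(x)\le\alpha\}$ is compact.

**Assumption 2.** At every $x\in\mathscr C$, the vectors $(\nabla f_i(x),-1)$, $i\in I_A(x)$, are linearly independent.

Put $\mathscr E:=\{x:\phi(x)<\alpha\}$ and $u:=(1,\dots,1)'\in\mathbb R^m$. Norms are Euclidean, and maxima and inequalities between vectors are componentwise.

A point $x$ is *critical* if $\max_{i\in I_A(x)}\nabla f_i(x)'s\ge0$ for all $s\in\mathbb R^n$. By Gordan's theorem of the alternative, this means that $0$ is a convex combination of the gradients $\nabla f_i(x)$, $i\in I_A(x)$. We call $w=(x,z)$ a *critical pair* if $x$ is critical and $z=\phi(x)$.

From now on, gradients are taken with respect to $w$ unless stated otherwise, and arguments are often omitted. Fix $p\ge2$ and set

$$g_i:=f_i(x)-z,\qquad G:=\operatorname{Diag}(g_i),\qquad A:=(\nabla g_1,\dots,\nabla g_m),\qquad \gamma:=\sum_{i=1}^m\max(0,g_i)^p .$$

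Let $e_z:=(0,\dots,0,1)'\in\mathbb R^{n+1}$, so that $A'e_z=-u$. The Kuhn–Tucker residual of a vector $v\in\mathbb R^m$ at $w$ is

$$\Psi(v):=\|e_z+Av\|^2+\|Gv\|^2+\gamma\|v\|^2=v'Mv-2u'v+1,$$

where $M:=A'A+G^2+\gamma I$. Its minimizer is the multiplier function $\lambda$ of [4], which derives from [9, 11].

**Proposition 2.1.**

(i) *There is $\mu>0$ such that $M\succeq\mu I$ on $\mathscr C\times\mathbb R$. On this set $\lambda:=M^{-1}u$ is continuously differentiable, $\|\lambda\|\le\Lambda:=\sqrt m/\mu$, and*

$$\mu\|v-\lambda\|^2\le\Psi(v)\quad\text{for all }v\in\mathbb R^m.\tag{3}$$

(ii) *A point $w$ is a critical pair if and only if $\Psi(v)=0$ for some $v\ge0$.*

**Proof.** (i) Suppose that $v\ne0$ and $v'Mv=0$. Then $\gamma=0$, $Gv=0$ and $Av=0$. The first equation says that $z\ge\phi(x)$, so the second forces $v$ to be supported on $I_A(x)$. The third then contradicts Assumption 2. Hence $M$ is positive definite on $\mathscr C\times\mathbb R$.

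For large $|z|$ we have $M\succeq G^2\succeq I$, and for the remaining $z$ compactness gives a uniform bound. Since $M$ is continuously differentiable, so is $\lambda$, on a neighborhood of $\mathscr C\times\mathbb R$. Finally,

$$\Psi(v)=\Psi(\lambda)+(v-\lambda)'M(v-\lambda),\qquad\Psi(\lambda)\ge0,$$

which gives (3).

(ii) The equation $\Psi(v)=0$ means that

$$\sum_iv_i\nabla_x f_i(x)=0,\qquad u'v=1,\qquad Gv=0,\qquad z\ge\phi(x).$$

As $v\neq0$, the last two conditions say that $z=\phi(x)$ and that $v$ is supported on $I_A(x)$. □

Let $b_i:=\alpha-f_i(x)$ and $B:=\operatorname{Diag}(b_i)$, and let $\beta$ be the largest value of the $b_i$ on $\mathscr C$. Thus $0<b_i\le\beta$ on $\mathscr E$. For $\varepsilon>0$, the penalty function of [4] is defined on the open set $\mathscr E\times\mathbb R$ by

$$P(w;\varepsilon):=z+\lambda'c+\frac1\varepsilon\,c'B^{-1}c,\qquad c:=\max\Big(g,\,-\frac\varepsilon2B\lambda\Big).\tag{4}$$

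We introduce the usual update of $\lambda$ from the method of multipliers,

$$\nu:=\max\Big(0,\ \lambda+\frac2\varepsilon B^{-1}g\Big),\qquad d:=\nu-\lambda .$$

Directly from the definitions,

$$c=\frac\varepsilon2Bd,\qquad g\le c,\qquad \nu_ig_i=\nu_ic_i\quad(i=1,\dots,m).\tag{5}$$

**Proposition 2.2.** *The function $P$ is continuously differentiable on $\mathscr E\times\mathbb R$, and*

$$P(w;\varepsilon)=\max_{v\ge0}H(w,v),\qquad H(w,v):=z+v'g-\frac\varepsilon4(v-\lambda)'B(v-\lambda),\tag{6}$$

$$\nabla P=e_z+A\nu+\sum_{i=1}^m\Big(c_i\nabla\lambda_i-\frac\varepsilon4d_i^2\,\nabla b_i\Big).\tag{7}$$

**Proof.** The function $H(w,\cdot)$ is a separable concave quadratic, and $\nu$ maximizes it over $v\ge0$. By (5),

$$H(w,\nu)=z+\nu'c-\tfrac12d'c=z+\lambda'c+\tfrac12d'c=P(w;\varepsilon).$$

Substituting $c=\frac\varepsilon2Bd$ gives $P=z+\frac\varepsilon4\sum_ib_i(\nu_i^2-\lambda_i^2)$. This is continuously differentiable, because $t\mapsto\max(0,t)^2$ is.

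Now fix $w$ and $v=\nu(w)$. The nonnegative function $P-H(\cdot,v)$ vanishes at $w$, so its gradient vanishes there. This is (7). □

Consider the level set

$$\mathscr L_\varepsilon:=\{w\in\mathscr E\times\mathbb R:\ P(w;\varepsilon)\le\phi(x_b)\},$$

and put $K:=\beta(2+\Lambda)^2/4$ and $\hat\varepsilon:=(\alpha-\phi(x_b))/(2K)$.

**Proposition 2.3.** *For all $(x,z)\in\mathscr E\times\mathbb R$ and $\varepsilon>0$,*

$$P(x,\phi(x);\varepsilon)\le\phi(x),\tag{8}$$

$$P(x,z;\varepsilon)\ge\phi(x)+|z-\phi(x)|-K\varepsilon .\tag{9}$$

*For $\varepsilon\in(0,\hat\varepsilon]$, the sets $\mathscr L_\varepsilon$ are nonempty and compact, and they all lie in one compact set $S\subset\mathscr E\times\mathbb R$.*

**Proof.** If $z=\phi(x)$, then $g\le0$, so $H(w,v)\le z$ for all $v\ge0$. This proves (8).

Let $i\in I_A(x)$, and let $e_i$ be the $i$th coordinate vector of $\mathbb R^m$. The choices $v=0$ and $v=2e_i$ in (6) give

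$$P\ge z-K\varepsilon\qquad\text{and}\qquad P\ge2\phi(x)-z-K\varepsilon,$$

which together are (9).

By (8), $\mathscr L_\varepsilon$ contains $(x_b,\phi(x_b))$. By (9), for $\varepsilon\le\hat\varepsilon$ it is contained in

$$S:=\Big\{(x,z):\ \phi(x)+|z-\phi(x)|\le\tfrac12\big(\alpha+\phi(x_b)\big)\Big\}.$$

The set $S$ is closed, bounded and contained in $\mathscr E\times\mathbb R$. Since $P$ is continuous on $S$, the set $\mathscr L_\varepsilon$ is compact. □

## 3. Stationary points of $P$

The two theorems of this section are Theorems 3.1 and 3.5 of [4].

**Theorem 3.1.** *If $w\in\mathscr E\times\mathbb R$ is a critical pair, then for every $\varepsilon>0$ we have $c=0$, $\nabla P(w;\varepsilon)=0$ and $P(w;\varepsilon)=\phi(x)$.*

**Proof.** Take $v\ge0$ with $\Psi(v)=0$. By (3), $v=\lambda$. Hence $\lambda\ge0$, $G\lambda=0$ and $e_z+A\lambda=0$, and also $g\le0$. Each $c_i$ is therefore the maximum of two nonpositive numbers, one of which is zero. So $c=d=0$, and (4) and (7) give the result. □

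**Theorem 3.2.** *Under Assumptions 1 and 2, there is $\varepsilon^*\in(0,\hat\varepsilon]$ such that, for all $\varepsilon\in(0,\varepsilon^*]$, every stationary point of $P$ in $\mathscr L_\varepsilon$ is a critical pair.*

**Proof.** Let $\varepsilon\le\hat\varepsilon$, and let $w\in\mathscr L_\varepsilon\subset S$ be stationary. All constants below are independent of $w$ and $\varepsilon$. The functions $g_i,b_i,\lambda_i$ and their gradients are bounded on $S$, so $c=O(1)$ by (4).

Since $b_i$ does not depend on $z$, the last component of (7) gives

$$u'\nu=1+\sum_ic_i\,\frac{\partial\lambda_i}{\partial z}.\tag{10}$$

As $\nu\ge0$, it follows that $\nu=O(1)$, and so $d=O(1)$.

By (5), $\|c\|\le\frac12\beta\varepsilon\|d\|$. We can now bound the three terms of $\Psi(\nu)$, using (7) for the first and (5) for the other two:

$$\|e_z+A\nu\|=O(\varepsilon\|d\|),\qquad \|G\nu\|\le\|c\|\,\|\nu\|=O(\varepsilon\|d\|),\qquad \gamma\le\|c\|^p=O(\varepsilon^2\|d\|^2).$$

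Adding these contributions and applying (3) with $v=\nu$, we obtain, for some constant $C$,

$$\Psi(\nu)\le C\varepsilon^2\|\nu-\lambda\|^2\le\frac{C\varepsilon^2}{\mu}\,\Psi(\nu).$$

Choose $\varepsilon^*\in(0,\hat\varepsilon]$ with $C(\varepsilon^*)^2<\mu$. For $\varepsilon\le\varepsilon^*$ we get $\Psi(\nu)=0$. Since $\nu\ge0$, Proposition 2.1(ii) shows that $w$ is a critical pair. □

## 4. Minimum points of $P$

Let $\phi^*:=\min\phi$. By Assumption 1 this minimum is attained, and all global minimizers of $\phi$ lie in $\mathscr E$. We can now prove the main theorem of [4] and its local counterpart, which are Theorems 4.1 and 4.2 there as well.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,\varepsilon^*]$. Then $P$ attains its minimum on $\mathscr E\times\mathbb R$, and the minimum value is $\phi^*$. Moreover:*

(a) *if $(x,z)$ is a global minimizer of $P$ on $\mathscr L_\varepsilon$, or equivalently on $\mathscr E\times\mathbb R$, then $x$ is a global minimizer of $\phi$ and $z=\phi(x)$;*

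(b) *if $x^*$ is a global minimizer of $\phi$, then $(x^*,\phi(x^*))$ is a global minimizer of $P$ on $\mathscr E\times\mathbb R$.*

**Proof.** The level set $\mathscr L_\varepsilon$ is nonempty and compact, so $P$ has global minimizers on the open set $\mathscr E\times\mathbb R$. Any such minimizer $(x,z)$ is a stationary point in $\mathscr L_\varepsilon$. By Theorems 3.2 and 3.1, $z=\phi(x)=P(x,z;\varepsilon)$. For any global minimizer $x^*$ of $\phi$, (8) then gives

$$\phi^*\le\phi(x)=P(x,z;\varepsilon)\le P(x^*,\phi^*;\varepsilon)\le\phi^*.$$

Equality holds throughout, which proves every assertion. □

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,\varepsilon^*]$. If $(x,z)\in\mathscr L_\varepsilon$ is a local minimizer of $P$, then $x$ is a local minimizer of $\phi$ and $z=\phi(x)$.*

**Proof.** As before, $z=\phi(x)=P(x,z;\varepsilon)$. If $\xi$ is near $x$, then $(\xi,\phi(\xi))$ is near $(x,z)$. Hence, by (8),

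$$\phi(x)=P(x,z;\varepsilon)\le P(\xi,\phi(\xi);\varepsilon)\le\phi(\xi).\qquad\square$$

## 5. Extensions

Theorem 2.6 of [4] gives an explicit range of $\varepsilon$ on which $\mathscr L_\varepsilon$ is compact. One more trial multiplier recovers that range, with $m$ in place of the factor $m^2$ found there.

**Proposition 5.1.** *Under Assumptions 1 and 2, the set $\mathscr L_\varepsilon$ is compact whenever*

$$0<\varepsilon<\frac{4\mu^2}{m}\cdot\frac{\alpha-\phi(x_b)}{\beta}.$$

**Proof.** Let $w\in\mathscr L_\varepsilon$ and $i\in I_A(x)$, so that $b_i=\alpha-\phi(x)$. The choice $v=e_i$ in (6) gives

$$\phi(x_b)\ge\phi(x)-\frac\varepsilon4\lambda'B\lambda-\frac\varepsilon4b_i(1-2\lambda_i).$$

Consequently

$$\big(\alpha-\phi(x)\big)\Big(1+\frac\varepsilon4(1+2\Lambda)\Big)\ge\alpha-\phi(x_b)-\frac\varepsilon4\beta\Lambda^2>0.$$

Thus $x$ stays in a compact subset of $\mathscr E$, while $z$ is bounded by (9). Continuity of $P$ completes the proof. □

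The proof of Theorem 4.1 applies to every $\varepsilon$ for which $\mathscr L_\varepsilon$ is compact and the conclusion of Theorem 3.2 holds. It therefore covers the parameter range exactly as it is specified in [4].

The next theorem removes the restriction to $\mathscr L_\varepsilon$ and supplies the converse of Theorem 4.2. In [4, Theorem 4.4] that converse is obtained, together with positive definiteness of the Hessian, from third derivatives, strict complementarity and a second order sufficient condition. Our proof compares $P$ with the objective at a corrected point, a device used for equality constraints by Xiao, Liu and Toh [13].

**Theorem 5.2.** *Under Assumptions 1 and 2, there is $\tilde\varepsilon>0$ such that, for all $\varepsilon\in(0,\tilde\varepsilon]$ and all $w=(x,z)\in\mathscr E\times\mathbb R$:*

(a) *$w$ is a stationary point of $P$ if and only if it is a critical pair;*

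(b) *$w$ is a local minimizer of $P$ if and only if $x$ is a local minimizer of $\phi$ and $z=\phi(x)$.*

**Proof.** (a) One direction is Theorem 3.1. For the other, we first show that the gradients $\nabla\lambda_i$ are bounded on $\mathscr C\times\mathbb R$. For bounded $z$ this follows from compactness. For large $|z|$ we have $M\succeq(z^2/4+\gamma)I$. Each first partial derivative $\partial M$ has norm $O(|z|+\gamma)$, because $t^{p-1}\le1+t^p$ for $t\ge0$. Hence $\partial\lambda=-M^{-1}(\partial M)\lambda$ is bounded.

At any stationary point, (10) and (5) now give

$$u'\nu\le1+C_1\varepsilon(u'\nu+\Lambda),$$

with $C_1$ independent of $w$ and $\varepsilon$. If $C_1\varepsilon\le\frac12$, then $\nu$, $d$ and $c$ are uniformly bounded. The rest of the proof of Theorem 3.2 uses only these bounds and the bounds on $b_i$, $\nabla b_i$ and $\nabla\lambda_i$, so it applies unchanged.

(b) Given (a), the proof of Theorem 4.2 gives the "only if" part. For the converse, let $L$ bound the operator norms of the Hessians of the $f_i$ on $\mathscr C$, and suppose that

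$$\varepsilon\beta\Big(1+\frac L{2\mu}\Big)\le1.$$

Let $x^*\in\mathscr E$ be a local minimizer of $\phi$. Then $w^*:=(x^*,\phi(x^*))$ is a critical pair, so $c(w^*)=0$ and $P(w^*;\varepsilon)=\phi(x^*)$. For $w$ near $w^*$, define

$$t:=M^{-1}c,\qquad y:=c-g\ge0,\qquad \tilde w=(\tilde x,\tilde z):=w-At.$$

As $w\to w^*$, we have $t\to0$ and $\tilde w\to w^*$. Moreover,

$$\tilde z=z+u't=z+\lambda'c,\qquad A'At=c-(G^2+\gamma I)t,\qquad \|At\|^2\le t'Mt\le\frac{\|c\|^2}\mu .$$

Take $w$ so close to $w^*$ that the segment $[x,\tilde x]$ lies in $\mathscr E$, that $\|c\|\le1$, and that $2y_i|t_i|\le1$ and $3|t_i|\le1$ for all $i$. Then $\gamma\le\|c\|^2$. Taylor's formula and the inequality $g_i^2\le2y_i^2+2c_i^2$ give

$$g_i(\tilde w)\le-y_i+(g_i^2+\gamma)t_i+\frac L{2\mu}\|c\|^2\le\Big(1+\frac L{2\mu}\Big)\|c\|^2\le\frac1\varepsilon\,c'B^{-1}c.$$

Adding $\tilde z$ and maximizing over $i$ yields $\phi(\tilde x)\le P(w;\varepsilon)$. For $w$ close enough to $w^*$, it follows that

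$$P(w;\varepsilon)\ge\phi(\tilde x)\ge\phi(x^*)=P(w^*;\varepsilon).$$

None of the restrictions on $\varepsilon$ depends on $x^*$, so a single $\tilde\varepsilon$ serves for (a) and (b). □

## 6. Conclusions

Under Assumptions 1 and 2, exactness of the penalty function of [4] follows from the maximum formula (6) and the least-squares inequality (3). The first gives the gradient and the compactness of the level sets. The second shows that, for small $\varepsilon$, the two multiplier estimates $\lambda$ and $\nu$ coincide at stationary points. The minimax structure enters mainly through the bound (9) and through equation (10), which bounds $\nu$ because the sum of its nonnegative components is controlled.

## References

[1] R. Andreani, E.H. Fukuda and P.J.S. Silva, "A Gauss–Newton approach for solving constrained optimization problems using differentiable exact penalties," *Journal of Optimization Theory and Applications* 156 (2013) 417–449.

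[2] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[3] G. Di Pillo and L. Grippo, "An exact penalty method with global convergence properties for nonlinear programming problems," *Mathematical Programming* 36 (1986) 1–18.

[4] G. Di Pillo, L. Grippo and S. Lucidi, "A smooth method for the finite minimax problem," *Mathematical Programming* 60 (1993) 187–214.

[5] G. Di Pillo, L. Grippo and S. Lucidi, "Smooth transformation of the generalized minimax problem," *Journal of Optimization Theory and Applications* 95 (1997) 1–24.

[6] M.V. Dolgopolik, "A unified approach to the global exactness of penalty and augmented Lagrangian functions I: parametric exactness," arXiv:1709.07073.

[7] R. Estrin, M.P. Friedlander, D. Orban and M.A. Saunders, "Implementing a smooth exact penalty function for general constrained nonlinear optimization," arXiv:1912.02093.

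[8] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in: J. Abadie, ed., *Integer and Nonlinear Programming* (North-Holland, Amsterdam, 1970).

[9] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth," *Mathematical Programming* 17 (1979) 140–155.

[10] F. Goyens, A. Eftekhari and N. Boumal, "Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian," arXiv:2204.01448.

[11] S. Lucidi, "New results on a continuously differentiable exact penalty function," *SIAM Journal on Optimization* 2 (1992) 558–574.

[12] R.T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," *Mathematical Programming* 5 (1973) 354–373.

[13] N. Xiao, X. Liu and K.-C. Toh, "Dissolving constraints for Riemannian optimization," arXiv:2203.10319.
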